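\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\opt}{\textnormal{\texttt{opt}}}
\newcommand{\dRepzero}{\textnormal{\texttt{dRep0}}}
\newcommand{\hsc}{\widehat{sc}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{On the Power of a Second Proxy:\\ Delegation with Incomplete Votes beyond Coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider approval elections in which each voter knows her opinion on only some of the proposals. In the model of Amanatidis, Filos-Ratsikas, Lazos, Markakis and Papasotiropoulos, $\lambda$ fully informed, cooperating proxies advertise ballots. A voter delegates to an arbitrary proxy whose agreements with her outnumber their disagreements by at least $k$, and votes directly if there is none. For $k\ge1$, a single proxy may lose a factor linear in the number of voters relative to the optimal approval score. The known guarantees for several proxies depend on how much the voters' knowledge overlaps. We remove this dependence: for all $k\ge 1$, $\lambda\ge2$ and $\eps>0$, every instance has at most $\lambda$ ballots that achieve the ratio $\max\{(1+\eps)2^{k+1}/\lfloor\lambda/2\rfloor,\ O_\eps(k^7)\}$. In particular, two proxies give a constant approximation for every fixed $k$. The bound is asymptotically exact, including its leading constant, as $k\to\infty$ with $2\le\lambda\le 2^k/k^8$. Under worst-case choices among acceptable proxies, a term polynomial in $k$ is unavoidable for every $\lambda$. We also show that the exact worst-case ratio of a single proxy is $\max\{3,k+2\}$ when all voters know the same proposals.

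\medskip\noindent\textbf{Keywords:} Computational Social Choice; Proxy Voting; Approximation Guarantees
\end{abstract}

\section{Introduction}

Treasury votes on blockchains and consultations on civic platforms can involve thousands of proposals, of which a participant reads a handful. A proposal that everybody would support may then lose because nobody has looked at it. Delegation offers a way out. A proxy who has studied all the proposals publishes a complete ballot, and voters judge that ballot on the proposals they know.

\citet{AFLMP} formalized this process and asked how good the elected proposal can be. They found that one proxy is of little use in the worst case once voters insist on a strict majority of agreements. Their positive results for such voters rest on \emph{coherence}, that is, on large groups of voters being informed about common proposals. In a large election there may be no such groups. We show that they are not needed as soon as a second proxy is available.

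\subsection{Our Setting and Contribution}

We use the model of \citet{AFLMP}. One proposal is elected by approval voting. Up to $\lambda$ \emph{delegation representatives (dReps)} advertise ballots. A voter accepts a dRep if, on the proposals revealed to her, their agreements exceed their disagreements by at least $k$. The winner is evaluated by the number of voters who would approve it if they were fully informed. Our question is the following.

\medskip
\noindent\emph{What fraction of the optimal approval score can $\lambda$ dReps secure when nothing is assumed about who is informed about what?}

\paragraph{``Best-Case Scenario''.}
As in that work, the dReps know all preferences and cooperate, and ties are resolved in favor of better proposals. Our main upper bound does not use the last assumption. The dReps cannot direct a voter who accepts several of them, so a guarantee has to hold whichever one she picks. Our results concern the existence of good ballots, and we make no claims about running time.

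\paragraph{Our Results.}
Let $\rho(k,\lambda)$ be the best approximation ratio that $\lambda$ dReps can guarantee over all instances. Our main result (Theorem~\ref{thm:main}) is that, for all $k\ge1$, $\lambda\ge2$ and $\eps>0$,
\[
\rho(k,\lambda)\le\max\Big\{(1+\eps)\frac{2^{k+1}}{\lfloor\lambda/2\rfloor},\ O_\eps(k^7)\Big\}.
\]
The bound does not depend on the number of voters, the number of proposals, or any measure of coherence. Theorem~\ref{thm:lower} matches the first term, so that $\rho(k,\lambda)=(1+o(1))2^{k+1}/\lfloor\lambda/2\rfloor$ as $k\to\infty$, uniformly for $2\le\lambda\le2^k/k^8$. The second term cannot be replaced by a constant: $\rho(k,\lambda)\ge k^{1/3}/10$ for every $\lambda$ (Theorem~\ref{thm:floor}). This last bound uses worst-case choices among dReps, and voters who openly reject the optimal proposal. Without such voters, $O(2^k\log n)$ dReps elect an optimal proposal, where $n$ is the number of voters. That order is tight for $k\ge2$ and $n$ large in terms of $k$ (Theorem~\ref{thm:exact}).

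We also settle the case of one dRep on coherent instances, where the worst-case ratio is exactly $\max\{3,k+2\}$ (Theorem~\ref{thm:single}).

\subsection{Related Work}

The closest work is that of \citet{AFLMP}.\footnote{Theorem numbers and comparisons refer to the arXiv version.} For one dRep, they give a lower bound of $\Omega(n)$ for positive $k$ (their Theorem~2). They also state an upper bound of $3n(k+2)/(2|S|)$, where $S$ is a largest set of voters with identical revealed sets (Theorem~3). For coherent instances and $k=0$, they place the ratio between $1.6$ and $3$. Our Theorem~\ref{thm:single} closes this gap, and for $k\ge1$ it replaces their coefficient $3(k+2)/2$ by the optimal $k+2$.

For several dReps, they obtain the optimum with $\lambda=2$ if $k=0$, and with $\lambda=2^{k+1}$ on coherent instances. Their general result (Theorem~13) uses $\min\{n,\zeta2^{k+1}\}$ dReps for a ratio of order $\gamma/\zeta$. Here $\gamma$ is the least number of groups, each with $k$ commonly revealed proposals, into which the voters can be partitioned, and $1\le\zeta\le\gamma$. That bound is the better one when $\gamma/\zeta$ is small. However, $\gamma$ can equal $n$, so for fixed $k\ge1$ and $\lambda$ it does not show that $\rho(k,\lambda)$ is finite. We borrow three devices from their paper: the ballot that approves only the optimal proposal, pairs of opposite ballots, and the observation that one undelegated approval can defeat a single dRep.

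\citet{DFG} classify the complexity of attracting all voters with a fixed number of ballots, under a relative agreement threshold. Their objective is coverage, and they do not bound the quality of the winner. \citet{CMMMO} and \citet{AFVX} study the benefits of proxies in spatial models.

Our proofs use the correlation inequality of \citet{Harris} and the tail bounds of \citet{Hoeffding}. The main lemma combines a standard peeling order with conditioning on a random tuple, in the spirit of dependent random choice \citep{FS}. Theorem~\ref{thm:exact} adapts classical arguments on independent families of sets \citep{KS}.

\section{Election Framework and Definitions}

We recall the model, writing $+1$ for approval and $-1$ for rejection.

\medskip\noindent\textbf{Proposals and Voters.}
There is a set $C$ of at least two proposals and a set $N$ of $n$ voters. Voter $i$ has \emph{intrinsic} preferences $v_i\in\{\pm1\}^C$ and a \emph{revealed set} $R_i\subseteq C$ of size $m_i$. Her revealed vector $u_i$ equals $v_i$ on $R_i$ and $0$ elsewhere. The intrinsic and revealed scores of proposal $j$ are
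\[
sc(j)=|\{i:v_i(j)=1\}|,\qquad \hsc(j)=|\{i:u_i(j)=1\}|\le sc(j).
\]
We fix a proposal $o$ of maximum intrinsic score and assume that $\opt:=sc(o)>0$. A voter is a \emph{hidden supporter} if $v_i(o)=1$ and $o\notin R_i$, and an \emph{open opponent} if $u_i(o)=-1$. A set of voters is \emph{coherent} if its members have the same revealed set, and an instance is coherent if $N$ is. In our constructions, all unrevealed preferences on proposals other than $o$ are rejections.

\medskip\noindent\textbf{dReps and Agreement Threshold.}
An instance includes an integer $k\ge0$ with $k\le m_i$ for all $i$. A dRep is a ballot $t\in\{\pm1\}^C$. It \emph{attracts} voter $i$ if they disagree on at most $\lfloor(m_i-k)/2\rfloor$ proposals of $R_i$, or equivalently if
\[
\ip{u_i}{t}\ge k .
\]
When $m_i=k+1$, this requires agreement on all of $R_i$. For a set $D$ of dReps, $A(D)$ is the set of voters attracted by some member of $D$. The ballot that approves only $o$ is called $\dRepzero$.

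\medskip\noindent\textbf{Approval Voting Winners.}
Every voter in $A(D)$ chooses a dRep that attracts her and casts its ballot. Every other voter casts her revealed approvals. The proposal with the most approvals wins, with ties resolved in favor of higher intrinsic score. The case $D=\emptyset$ is \emph{direct voting}.

\begin{definition}
A set $D$ \emph{achieves ratio $\rho$} if the winner has intrinsic score at least $\opt/\rho$, whatever choices the voters in $A(D)$ make. An instance \emph{admits} ratio $\rho$ with $\lambda$ dReps if some $D$ with $0\le|D|\le\lambda$ achieves it. We let $\rho(k,\lambda)$ be the infimum of the ratios that all instances with parameter $k$ admit with $\lambda$ dReps.
\end{definition}

Delegated votes help $o$ against a rival only if they go to dReps that reject the rival. The next definition counts the votes that are certain to do so.

\begin{definition}
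A set $D$ \emph{has margin at least $\theta$} if all its members approve $o$ and, for every $j\ne o$, at least $\theta$ voters of $A(D)$ are attracted by no member of $D$ that approves $j$.
\end{definition}

For example, the margin of $\{\dRepzero\}$ is the number of voters that it attracts.

\begin{lemma}\label{lem:margin}
Under any tie-breaking rule, direct voting elects a proposal of intrinsic score at least $\max_j\hsc(j)$, and a set with margin at least $\theta$ always elects one of intrinsic score at least $\min\{\theta,\opt\}$.
\end{lemma}

\begin{proof}
The first claim follows from $sc\ge\hsc$. For the second, $o$ receives at least $|A(D)|$ votes, and any $j\neq o$ receives at most $|A(D)|-\theta+\hsc(j)$. So if $j$ wins, then $sc(j)\ge\hsc(j)\ge\theta$.
\end{proof}

\section{Theoretical Findings}

We first determine how much coherence helps a single dRep.

\begin{theorem}\label{thm:single}
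Let $\lambda=1$, $k\ge0$, $\kappa=\max\{3,k+2\}$ and $0<\eps<1$.
\begin{enumerate}
\item[(a)] An instance with a nonempty coherent set $S$ that contains no open opponent admits ratio $\kappa n/|S|$. Every coherent instance admits ratio $\kappa$.
\item[(b)] Some coherent instance does not admit ratio $\kappa-\eps$. For $k\ge1$, there are also instances with no open opponents and arbitrarily large $n/|S|$ that do not admit ratio $(\kappa-\eps)n/|S|$, where $S$ is a largest coherent set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $R$ be the revealed set of $S$, and put $h=|R|$ and $p=\max_j\hsc(j)$. If $o\in R$, then $p\ge|S|$ and direct voting suffices. Otherwise, a voter of $S$ whom $\dRepzero$ does not attract approves at least $a=\lfloor(h-k)/2\rfloor+1$ proposals of $R$. There are at most $ph/a$ such voters. Since $h\le2a+k-1$, we have $h/a\le2+(k-1)/a\le\kappa-1$. Hence
\[
|S|\le|A(\{\dRepzero\})|+(\kappa-1)p .
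\]
One of $|A(\{\dRepzero\})|$ and $p$ is therefore at least $|S|/\kappa$, and we conclude by Lemma~\ref{lem:margin} and $\opt\le n$. In a coherent instance, either $o$ is revealed and direct voting is optimal, or we may take $S=N$.

(b) Choose an integer $a\ge1$ with $k+a\ge2$. Let $R$ be a set of $h=k+2a-1$ proposals other than $o$. All voters are hidden supporters with revealed set $R$, so each tolerates $a-1$ disagreements. For a large integer $T$, put $s=T\binom{h-1}{a-1}$. Described by their approvals in $R$, the voters are:
\begin{itemize}
\item one voter for each nonempty subset of $R$;
\item $T$ further voters for each $a$-element subset of $R$;
\item $s-2^h$ voters who approve nothing in $R$.
\end{itemize}
This set $S$ has $s(1+h/a)-1$ voters, and $sc(j)\le s+2^h$ for $j\in R$.

Suppose that the dRep approves some $j\in R$. A voter who approves $j$ and disagrees with the dRep on the rest of $R$ has $h-1\ge a$ disagreements. She votes directly, so $j$ gets more votes than $o$. Suppose instead that the dRep approves nothing in $R$, or that there is no dRep. Then all voters of the second kind vote directly, so each $j\in R$ gets at least $s$ votes and $o$ gets at most $s-1$. Thus $o$ never wins, and the ratio is at least $n/(s+2^h)$. As $T\to\infty$, this tends to $1+h/a=3+(k-1)/a$. Take $a=1$ if $k\ge1$, and $a$ large if $k=0$.

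For $k\ge1$ and $a=1$, we may add any number of blocks of $h$ new proposals, each with its own voters of the first kind only. A dRep that approves any proposal other than $o$ fails as before, and one that approves no such proposal attracts none of the new voters. The ratio is still at least $n/(s+2^h)$, which exceeds $(\kappa-\eps)n/|S|$ for large $T$.
\end{proof}

The condition on $S$ in part (a) does not appear in the statement of \citet[Theorem~3]{AFLMP}, but it is needed. For $k\ge1$, take only the added blocks above. Add equally many voters who reject everything in a common revealed set consisting of $o$ and $k$ new proposals. Then $n/|S|=2$, yet $o$ cannot win and every other proposal has intrinsic score at most $2^k$.

\subsection{Multiple dReps}

With two or more dReps, the dependence on coherence disappears. This is our main result.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1]$ there is a constant $K_\eps$ such that, for all $k\ge1$ and $\lambda\ge2$, every instance admits ratio
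\[
\max\Big\{(1+\eps)\frac{2^{k+1}}{\lfloor\lambda/2\rfloor},\ K_\eps k^7\Big\}
\]
with $\lambda$ dReps. This holds under any tie-breaking rule.
\end{theorem}

The first term has a simple source. A random ballot attracts each hidden supporter with probability at least $2^{-(k+1)}$, and if the ballots come in opposite pairs, then half of them reject any given rival of $o$. The difficulty is that the margin must hold against all rivals at once, and their number is unbounded. In addition, the two members of a pair may attract very different numbers of voters, and a voter attracted twice may choose the wrong dRep.

We prepare the proof with two lemmas. The first deals with voters who have large revealed sets.

\begin{lemma}\label{lem:long}
There is an absolute constant $c\in(0,1)$ with the following property. Let $k\ge1$ and suppose that $\hsc(j)\le g$ for all $j$. Let $W$ be a nonempty set of hidden supporters with $m_i\ge125k^2$, none of whom is attracted by $\dRepzero$. Then some two dReps have margin at least $c(|W|-4g)$.
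\end{lemma}

\begin{proof}
Let $c_0$ be the infimum, over $h\ge25$, of the probability that a sum of $h$ independent uniform signs is at least $5\sqrt h$. These probabilities are positive, and they have a positive limit by the central limit theorem. So $c_0>0$. Put $c=\frac34c_0^2$.

For $i\in W$, let $P_i$ be her set of revealed approvals. As $\dRepzero$ does not attract her, $|P_i|>(m_i-k)/2\ge2m_i/5$. Call $(i,i')\in W^2$ \emph{distant} if $|P_i\cap P_{i'}|\le\frac12\min\{|P_i|,|P_{i'}|\}$. For fixed $i$ we have $\sum_{i'}|P_i\cap P_{i'}|\le g|P_i|$, so at most $2g$ voters $i'$ satisfy $|P_i\cap P_{i'}|>|P_i|/2$. Hence at least $|W|(|W|-4g)$ ordered pairs are distant.

Let $t$ and $\bar t$ both approve $o$. On the other proposals, let $t$ be uniformly random and let $\bar t=-t$. Fix a distant pair $(i,i')$, and let $J=\{j:u_i(j)=u_{i'}(j)\ne0\}$. Then $\ip{u_i}{t}=Y+Z$ and $\ip{u_{i'}}{\bar t}=Y'-Z$, where
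\[
Z=\sum_{j\in J}u_i(j)t(j),\qquad
Y=\sum_{j\in R_i\setminus J}u_i(j)t(j),\qquad
Y'=-\sum_{j\in R_{i'}\setminus J}u_{i'}(j)t(j).
\]
The sum $Y$ has $h\ge|P_i\setminus P_{i'}|\ge m_i/5\ge25k^2$ terms, and $|J|\le4h$. So $z:=k+2\sqrt{|J|}\le5\sqrt h$, and $\Pr[Y\ge z]\ge c_0$. Likewise $\Pr[Y'\ge z]\ge c_0$.

A variable $t(j)$ that occurs in both $Y$ and $Y'$ has the same coefficient in both. After negating some of the variables, both sums are therefore increasing. By Harris's inequality, increasing events of independent variables are nonnegatively correlated, so $\Pr[Y\ge z,\ Y'\ge z]\ge c_0^2$. The sum $Z$ is independent of $(Y,Y')$, and Chebyshev's inequality gives $|Z|\le2\sqrt{|J|}$ with probability at least $3/4$. Thus, with probability at least $c$, $t$ attracts $i$ and $\bar t$ attracts $i'$.

Let $X$ and $\bar X$ be the numbers of voters of $W$ attracted by $t$ and by $\bar t$. We have shown that $\E[X\bar X]\ge c|W|(|W|-4g)$. So some $t$ has $\min\{X,\bar X\}\ge X\bar X/|W|\ge c(|W|-4g)$. Since $k\ge1$, no voter of $W$ is attracted by both ballots. Each $j\ne o$ is rejected by one of them, so the margin is at least $\min\{X,\bar X\}$.
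\end{proof}

For the other voters we use the following random ballots. Given $F\subseteq C\setminus\{o\}$, an integer $\ell\ge1$ and $x\in[0,\frac12]$, define a distribution $\mathcal D(F,\ell,x)$ on lists $D=(t_1,\dots,t_{2\ell})$, grouped into $\ell$ pairs. All ballots approve $o$ and reject everything outside $F\cup\{o\}$. Independently for each pair and each $j\in F$, only the first member approves $j$ with probability $x$, only the second does with probability $x$, and otherwise neither does. We call $(t_1(j),\dots,t_{2\ell}(j))$ the \emph{column} of $j$. A voter is \emph{captured} if $t_s$ attracts her for exactly one index $s$.

The second lemma converts almost half of the expected number of captured voters into a margin, provided that few voters share each proposal of $F$.

\begin{lemma}\label{lem:short}
For $\eta\in(0,\frac14]$ and $M\ge2$, there is a positive integer $r=O_\eta(\log M)$ with the following property. Let $W$ be a set of voters such that $F_i:=R_i\cap F$ satisfies $1\le|F_i|\le M$ for all $i\in W$, and such that each proposal of $F$ is revealed to at most $\Delta$ voters of $W$. Let $\pi_i$ be the probability that $i$ is captured under $\mathcal D(F,\ell,x)$, and let $0\le w_i\le\min\{\pi_i,w\}$ for $i\in W$. Then some set of at most $2\ell$ dReps has margin at least
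\[
\Big(\frac12-\eta\Big)\Big(\sum_{i\in W}w_i-rM\Delta w\Big).
\]
\end{lemma}

\begin{proof}
Let $r$ be the least integer with $r\ge3/\eta$ and $rM\exp(-2(r-1)\eta^2/9)\le\eta/3$. Then $r=O_\eta(\log M)$. We may assume that every $w_i$ is positive and that $Z:=\sum_iw_i-rM\Delta w>0$. Let $\theta$ be the largest margin of a set of at most $2\ell$ dReps. For a list $D$, let $Q_D$ be the set of captured voters of $W$. For $i\in Q_D$, let $s_D(i)$ be the index of the dRep that attracts her; we call it \emph{her dRep}.

\smallskip\noindent\emph{Step 1: ordering the captured voters.}
Fix $D$. We claim that every nonempty $Q\subseteq Q_D$ contains a voter $i$ with a proposal $j\in F_i$ such that at most $\theta$ voters of $Q$ have a dRep that rejects $j$.

Suppose not. Let $U=\bigcup_{i\in Q}F_i\neq\emptyset$, and change all ballots so that they reject everything outside $U\cup\{o\}$. No entry revealed to a voter of $Q$ changes, so these voters remain captured by the same dReps. For each $j\in U$, more than $\theta$ of them have a dRep that rejects $j$. In particular $|Q|>\theta$, so the same now holds for every other $j\ne o$. The new ballots have margin greater than $\theta$, a contradiction.

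Starting from $Q_D$, repeatedly remove a voter given by the claim. This orders $Q_D$ and assigns to each $i\in Q_D$ a proposal $j_D(i)\in F_i$ for which the set
\[
S_D(i)=\{i'\in Q_D:\ i'\text{ comes after }i\text{, and the dRep of }i'\text{ rejects }j_D(i)\}
\]
has size at most $\theta$. Fix such an order and assignment for every $D$.

\smallskip\noindent\emph{Step 2: a random tuple.}
Draw $(i_1,\dots,i_r)\in W^r$ among the tuples for which $F_{i_1},\dots,F_{i_r}$ are pairwise disjoint, with probability proportional to $\prod_aw_{i_a}$. Each $F_i$ meets $F_{i'}$ for at most $M\Delta$ voters $i'$. Hence the voters whose sets avoid those of any $r-1$ given voters have total weight at least $Z>0$, and in particular such tuples exist. Next draw $D$ from $\mathcal D(F,\ell,x)$ conditioned on $i_1,\dots,i_r\in Q_D$.

Let $i_a^*$ be the earliest of the $r-1$ voters $i_b$, $b\ne a$, in the order of $Q_D$. Let $\mathcal E_a$ be the event that $i_a\in S_D(i_a^*)$. By symmetry, all these events have the same probability. We bound it from both sides.

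\smallskip\noindent\emph{Step 3: the upper bound.}
Condition on $i_2,\dots,i_r$. Let $W'$ be the set of voters $i$ for whom $F_i$ avoids $F_{i_2},\dots,F_{i_r}$, and let $Z'\ge Z$ be its weight. Let $\mu$ be the distribution $\mathcal D(F,\ell,x)$ conditioned only on $i_2,\dots,i_r\in Q_D$. Whether $i$ is captured depends only on the columns in $F_i$, so $\mu(i\in Q_D)=\pi_i$ for $i\in W'$. The conditional probability of drawing $i_1=i\in W'$ and then the list $D$ is therefore
\[
\frac{w_i}{Z'}\cdot\frac{\mu(D)\,\mathbf 1[i\in Q_D]}{\pi_i}\le\frac{\mu(D)}{Z}.
\]
The set $S_D(i_1^*)$ is determined by $D$ and $i_2,\dots,i_r$, and it has at most $\theta$ members. Summing over its members and over $D$ gives $\Pr[\mathcal E_1]\le\theta/Z$.

\smallskip\noindent\emph{Step 4: the lower bound.}
Now condition on the whole tuple. The blocks of columns indexed by $F_{i_1},\dots,F_{i_r}$ are independent, because each is conditioned on an event that concerns only itself. The law of each block is invariant under permuting the $\ell$ pairs and under swapping the two members of a pair. So $s_D(i_1),\dots,s_D(i_r)$ are independent and uniform on $\{1,\dots,2\ell\}$.

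For $b\le r$ and $j\in F_{i_b}$, let $Y_{b,j}$ be the number of $a\ne b$ such that the dRep of $i_a$ rejects $j$. The column of $j$ has at least $\ell$ rejections, and it is independent of $(s_D(i_a))_{a\ne b}$. Hence $Y_{b,j}$ stochastically dominates a binomial variable with parameters $r-1$ and $\frac12$. By Hoeffding's inequality and the choice of $r$, with probability at least $1-\eta/3$ each of these at most $rM$ variables is at least $(r-1)(\frac12-\frac\eta3)$.

Let $i_b$ be the earliest voter of the whole tuple. For $a\ne b$ we have $i_a^*=i_b$, and $\mathcal E_a$ occurs exactly when the dRep of $i_a$ rejects $j_D(i_b)$. So at least $Y_{b,j_D(i_b)}$ of the events occur. Taking expectations,
\[
\Pr[\mathcal E_1]\ge\Big(1-\frac\eta3\Big)\frac{r-1}{r}\Big(\frac12-\frac\eta3\Big)\ge\frac12-\eta .
\]
Together with Step 3, this gives $\theta\ge(\frac12-\eta)Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
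Put $L=\lfloor\lambda/2\rfloor$, $\eta=\eps/18$ and $M=125k^2$, and take $c$ and $r$ from Lemmas~\ref{lem:long} and~\ref{lem:short}. Let $g$ be $\opt$ divided by the ratio in the statement. Since $rM^3=O_\eps(k^7)$, we can choose $K_\eps$ so that
\begin{equation}\label{eq:g}
g\le\frac{c\,\eta^2}{4rM^3}\,\opt .
\end{equation}
Suppose that the instance does not admit the ratio. By Lemma~\ref{lem:margin}, $\hsc(j)<g$ for all $j$, and no set of at most $2L$ dReps has margin at least $g$. We derive a contradiction by finding such a set.

\smallskip\noindent\emph{Discarding voters.}
Among the $\opt$ voters who approve $o$, fewer than $g$ have $o$ revealed, and fewer than $g$ are attracted by $\dRepzero$. Discard both groups. If at least $\eta\,\opt$ of the remaining ones have $m_i>M$, then Lemma~\ref{lem:long} and \eqref{eq:g} give a margin of at least $c(\eta\,\opt-4g)\ge g$. So we may assume that the set $W_1$ of the remaining ones with $m_i\le M$ has size at least $(1-\eta)\opt-2g\ge(1-2\eta)\opt$.

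Let $\Delta=gM/\eta$, and let $H$ be the set of proposals revealed to more than $\Delta$ voters of $W_1$. Then $|H|\le M\,\opt/\Delta=\eta\,\opt/g$. So at most $\eta\,\opt$ voters have a revealed approval in $H$. Discarding them from $W_1$ leaves a set $W_2$ with $|W_2|\ge(1-3\eta)\opt$.

Put $F=C\setminus(H\cup\{o\})$. A voter $i\in W_2$ rejects all of $R_i\cap H$. A ballot $t$ that rejects all of $H$ therefore attracts her if and only if
\[
\sum_{j\in F_i}u_i(j)t(j)\ge k_i,\qquad\text{where }k_i:=k-|R_i\cap H|\le\min\{k,|F_i|\}.
\]
Moreover $F_i\ne\emptyset$, since otherwise $\dRepzero$ would attract her. Thus Lemma~\ref{lem:short} applies to every subset of $W_2$, and \eqref{eq:g} gives
\begin{equation}\label{eq:err}
rM\Delta\le\frac{\eta\,\opt}{4M}.
\end{equation}

If $k_i\ge1$, let $q_i$ be the probability that a sum of $|F_i|$ independent uniform signs is at least $k_i$. It suffices that $k_i$ prescribed signs are positive and that the others have a nonnegative sum. Hence $2^{-(k+1)}\le q_i\le\frac12$. Under $\mathcal D(F,\ell,\frac12)$, the two members of a pair are opposite on $F$ and cannot both attract $i$. So
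\begin{equation}\label{eq:pi}
\pi_i=2\ell q_i(1-2q_i)^{\ell-1}.
\end{equation}
One of the following three cases occurs.

\smallskip\noindent\emph{Case 1: at least $\eta\,\opt$ voters of $W_2$ have $k_i\le0$.}
We couple the distributions $\mathcal D(F,1,x)$ for all $x$. Independently give each $j\in F$ a uniform time in $[0,\frac12]$ and a uniformly chosen member of the pair, who approves $j$ from that time on. At time $x$, the pair has law $\mathcal D(F,1,x)$.

Let $i$ be one of the voters in question. Initially both ballots are $\dRepzero$, and neither attracts her. At the end they are opposite on $F$, and at least one attracts her because $k_i\le0$. Condition on the members chosen for the proposals of $F_i$ and on the relative order of their times. These times cut $[0,\frac12]$ into $|F_i|+1$ intervals of equal expected length. The conditioning determines the index of the first interval in which $i$ is attracted. She is captured throughout that interval, since only one ballot changed on $F_i$ at its start.

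Thus the average of $\pi_i$ over $x\in[0,\frac12]$ is at least $1/(M+1)\ge1/(2M)$. For some $x$, these voters therefore have $\sum_i\pi_i\ge\eta\,\opt/(2M)$. Apply Lemma~\ref{lem:short} with $w_i=\pi_i$ and $w=1$. By \eqref{eq:err} and \eqref{eq:g}, the margin is at least $\eta\,\opt/(16M)\ge g$.

\smallskip\noindent\emph{Case 2: at least $\eta\,\opt$ voters of $W_2$ have $k_i\ge1$ and $2Lq_i>\eta$.}
For each of them, let $\ell_i$ be the largest power of two that is at most $\min\{L,1/(2q_i)\}$. Then $2\ell_iq_i\ge\min\{Lq_i,\frac12\}\ge\eta/2$, and $(1-2q_i)^{\ell_i-1}\ge(1-1/\ell_i)^{\ell_i-1}\ge1/e$. By \eqref{eq:pi}, $\pi_i\ge\eta/6$ when $\ell=\ell_i$.

Since $1\le\ell_i\le2^k$, some value $\ell\le L$ is shared by at least $\eta\,\opt/(k+1)\ge\eta\,\opt/(2M)$ of these voters. Apply Lemma~\ref{lem:short} to them with $w_i=w=\eta/6$. By \eqref{eq:err} and \eqref{eq:g}, the margin is at least $\eta^2\opt/(96M)\ge g$.

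\smallskip\noindent\emph{Case 3: at least $(1-5\eta)\opt$ voters of $W_2$ have $k_i\ge1$ and $2Lq_i\le\eta$.}
Take $\ell=L$. By \eqref{eq:pi}, $\pi_i\ge2Lq_i(1-2Lq_i)\ge(1-\eta)L2^{-k}$. Apply Lemma~\ref{lem:short} with $w_i=w=(1-\eta)L2^{-k}$. By \eqref{eq:err}, the margin is at least
\[
\Big(\frac12-\eta\Big)(1-\eta)(1-6\eta)\frac{L\,\opt}{2^k}
\ \ge\ (1-9\eta)\frac{L\,\opt}{2^{k+1}}
\ \ge\ \frac{L\,\opt}{(1+\eps)2^{k+1}}\ \ge\ g .
\]
Each case gives the desired contradiction.
\end{proof}

The first term of Theorem~\ref{thm:main} cannot be improved for large $k$, even if the dReps could tell the voters whom to choose.

\begin{theorem}\label{thm:lower}
For every $\eps\in(0,1)$, all sufficiently large $k$ and all $\lambda\ge2$,
\[
\rho(k,\lambda)\ge(1-\eps)\frac{2^{k+1}}{\lfloor\lambda/2\rfloor}-8 .
\]
This holds even if all voters are hidden supporters, and however they choose among the dReps that attract them.
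\end{theorem}

\begin{proof}
Put $\delta=\eps/16$, $h=k+1$ and $L=\lfloor\lambda/2\rfloor$, so that $\lambda\le3L$. Assume that $e^{-2\delta^2h}\le\delta/4$. Let $y$ be the largest integer strictly smaller than
\[
\xi=\frac{h\big((1-\delta/2)2^k-\lambda\big)}{(1+15\delta)L}.
\]
From $y\ge\xi-1$ we obtain
\begin{equation}\label{eq:y}
\Big(1-\frac\delta4\Big)\frac{2y}{h}\ge(1-16\delta)\frac{2^{k+1}}{L}-7 .
\end{equation}
If the right side is at most $2$, there is nothing to prove. So we may assume that it exceeds $2$, and then $y>h$.

There are $y$ \emph{rivals} in addition to $o$. For each of the $B=\binom yh$ sets $R$ of $h$ rivals, and each sign pattern on $R$ with at least $(\frac12-\delta)h$ approvals, create one hidden supporter with that revealed vector. By Hoeffding's inequality, at most a $\delta/4$ fraction of the patterns is omitted. Hence $\opt\ge(1-\delta/4)2^{k+1}B$, while every rival has intrinsic score at most $2^kBh/y$. By \eqref{eq:y}, it remains to show that $o$ cannot win.

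Fix at most $\lambda$ dReps. Each attracts at most one voter for every $R$, and so at most $B$ in total. Call a dRep \emph{sparse} if it approves fewer than $(\frac12-2\delta)y$ rivals. To attract a voter with revealed set $R$, a dRep must approve at least $(\frac12-\delta)h$ members of $R$. By Hoeffding's inequality for sampling without replacement, a sparse dRep attracts at most $\delta B/4$ voters.

By averaging, some rival $j$ is rejected by at most $\lfloor(\frac12+2\delta)\lambda\rfloor$ of the dReps that are not sparse. This number equals $L$ if $2\delta\lambda<\frac12$, and otherwise it is at most $L+\frac12+2\delta\lambda\le L+4\delta\lambda$. So the dReps that reject $j$ hold at most $(L+5\delta\lambda)B\le(1+15\delta)LB$ votes in total.

The rival $j$ lies in $Bh/y$ of the sets $R$. For each of them, at least $(1-\delta/2)2^k$ voters approve $j$, and at most $\lambda$ of these are attracted. The number of direct votes for $j$ is thus at least
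\[
\frac{Bh}{y}\big((1-\delta/2)2^k-\lambda\big)=\frac{\xi}{y}(1+15\delta)LB>(1+15\delta)LB .
\]
Since $o$ has no direct votes, $j$ receives strictly more votes than $o$.
\end{proof}

Together, Theorems~\ref{thm:main} and~\ref{thm:lower} determine the ratio over a wide range of $\lambda$.

\begin{corollary}
As $k\to\infty$, uniformly for $2\le\lambda\le2^k/k^8$, we have $\rho(k,\lambda)=(1+o(1))\,2^{k+1}/\lfloor\lambda/2\rfloor$.
\end{corollary}

In particular, for large $k$ a third dRep gives no asymptotic gain over two, whereas a fourth halves the ratio.

\subsection{Beyond $2^k$ dReps}

One might hope that the ratio tends to $1$ as $\lambda$ grows. It does not, because additional dReps also give the voters more ways to choose badly.

\begin{theorem}\label{thm:floor}
For all $k\ge1$ and all $\lambda$, we have $\rho(k,\lambda)\ge k^{1/3}/10$. The bound uses open opponents and worst-case choices among the dReps.
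\end{theorem}

\begin{proof}
We may assume that $k>1000$. Let $b=\lceil k^{2/3}\rceil$, and take $y=3k^2$ rivals in addition to $o$. There are $\nu$ hidden supporters, divided into $b$ classes of equal size. For $0\le d<b$, class $d$ contains equally many copies of every revealed vector supported on exactly $k+2d$ rivals. For each rival $j$, there are also $\lfloor9k^{-1/3}\nu\rfloor+1$ open opponents who approve only $j$. Their revealed set consists of $o$, $j$ and $k-1$ other rivals.

Since $k+2d\le3k$ and $\nu\ge2k$, every rival has intrinsic score at most $9k^{-1/3}\nu+1+\nu/(2k)\le10k^{-1/3}\nu$, while $sc(o)=\nu$. It suffices to show that $o$ can lose against any $D$. This is clear if $D=\emptyset$, so let $D\neq\emptyset$.

An opponent delegates only on full agreement, so she always votes for her rival and never for $o$. Let $\beta_j$ be the fraction of the hidden supporters who lie in $A(D)$ but are attracted by no dRep that approves $j$. We show that the average of $\beta_j$ over the rivals is at most $9k^{-1/3}$. Then some $j$ has $\beta_j\le9k^{-1/3}$, and this $j$ beats $o$ if the supporters choose a dRep that approves $j$ whenever they can.

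List the rivals in a uniformly random order $j_1,j_2,\dots$, and draw independent uniform signs $\sigma_1,\sigma_2,\dots$. Let $z_h$ be the vector with entry $\sigma_a$ at $j_a$ for $a\le h$, and $0$ elsewhere. Put $G_h=\max_{t\in D}\ip{z_h}{t}$. For $h=k+2d$, the vector $z_h$ is that of a uniform voter of class $d$. Let $\mathcal B_h$ be the event that $G_h\ge k$ and that every $t\in D$ with $\ip{z_h}{t}\ge k$ rejects $j_{h+1}$. A uniform rival lies in the support of $z_h$ with probability $h/y\le1/k$, and otherwise it is distributed as $j_{h+1}$. Hence
\begin{equation}\label{eq:beta}
\frac1y\sum_j\beta_j\le\frac1k+\frac1b\sum_{d=0}^{b-1}\Pr[\mathcal B_{k+2d}].
\end{equation}

Let $h=k+2d$, and suppose that $\mathcal B_h$ holds, $G_h>k$ and $\sigma_{h+1}=1$. By parity $G_h\ge k+2$, so $G_{h+1}\ge k+1$. Every $t\in D$ that approves $j_{h+1}$ has $\ip{z_{h+1}}{t}\le k-1$. So every maximizer for $z_{h+1}$ disagrees with $z_{h+1}$ at $j_{h+1}$. Fix one maximizer as a function of $z_{h+1}$. When $G_{h+1}\ge k+1$, it disagrees with $z_{h+1}$ in at most $d$ positions of the support. Given $z_{h+1}$, the position $j_{h+1}$ is uniform on the support. Our supposition therefore has probability at most $d/(h+1)\le b/k$. As $\sigma_{h+1}$ is independent of $(z_h,j_{h+1})$, we conclude that
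\[
\Pr[\mathcal B_h]\le\Pr[G_h=k]+2b/k .
\]

Whenever $G_h=k$, fix a maximizer $t$ for $z_h$. The subsequent increments $\sigma_at(j_a)$ are independent uniform signs. Their first $2b$ partial sums are all positive with probability $\frac12\binom{2b}{b}4^{-b}\ge1/(4\sqrt b)$, and in that case $G$ stays above $k$ for the next $2b$ steps. So the expected number of $d<b$ with $G_{k+2d}=k$ is at most $4\sqrt b$. The right side of \eqref{eq:beta} is thus at most $1/k+4/\sqrt b+2b/k\le9k^{-1/3}$.
\end{proof}

The proof of \citet[Theorem~13]{AFLMP} obtains the optimum with $\min\{n,\gamma2^{k+1}\}$ dReps after assuming that all voters are hidden supporters. Theorem~\ref{thm:floor} shows that some assumption of this kind is necessary under worst-case choices. Excluding open opponents is enough, and for fixed $k$ a logarithmic number of dReps then suffices.

\begin{theorem}\label{thm:exact}
For $k\ge1$, every instance without open opponents admits ratio $1$ with $\lfloor2^{k+1}\ln n\rfloor+1$ dReps. For each $k\ge2$, there are such instances with arbitrarily large $n$ in which electing the optimal proposal requires at least $2^k(\log_2n)/12$ dReps.
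\end{theorem}

\begin{proof}
Draw the ballots independently and uniformly, subject to approving $o$. For voter $i$, fix $k$ proposals of $R_i$, including $o$ if $o\in R_i$. With probability at least $2^{-(k+1)}$, a ballot agrees with her on all of these and on at least half of the rest, and so attracts her. The expected number of unattracted voters is at most $n\exp(-\lambda2^{-(k+1)})<1$. For some choice of ballots, $o$ therefore gets all $n$ votes, and the tie-breaking rule elects an optimal proposal.

For the lower bound, the proposals are $o$, a proposal $z$, a set $X$ of size $k-2$, and a set $Y$ of size $h\ge2^k$. For each two-element subset of $Y$, and each sign pattern on its union with $X$, create two identical hidden supporters who reveal this pattern and an approval of $z$. Add one hidden supporter who rejects $z$ and everything else revealed to her. Then $n=2^kh(h-1)+1\le h^3$, and $o$ is the only optimal proposal.

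The first $n-1$ voters delegate only on full agreement, so $z$ always gets at least $n-1$ votes. For $o$ to win, every pair of identical voters must therefore be attracted. Fix a pattern on $X$. For any two proposals of $Y$, some dRep with this pattern must approve one and reject the other, which requires at least $\log_2h$ such dReps. Hence $\lambda\ge2^{k-2}\log_2h\ge2^k(\log_2n)/12$.
\end{proof}

\section{Discussion and Future Directions}

For a fixed threshold $k\ge1$, the worst-case ratio is unbounded with one dRep and bounded with two. For large $k$, we have determined it asymptotically for all $2\le\lambda\le2^k/k^8$. Three questions remain.

\begin{itemize}
\item[-] \emph{The polynomial term.} As $\lambda\to\infty$, the ratio lies between $\Omega(k^{1/3})$ and $O(k^7)$. We do not know the correct exponent. The constant $K_\eps$ in our proof is very large, so good bounds for small $k$ are also open.
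\item[-] \emph{The choice among dReps.} Theorems~\ref{thm:main} and~\ref{thm:lower} hold for every choice rule, but Theorem~\ref{thm:floor} relies on a bad one. Do $O(2^k)$ dReps achieve a constant ratio if each voter picks uniformly among those she accepts?
\item[-] \emph{Information and computation.} How efficiently can the ballots of Theorem~\ref{thm:main} be found, and how much must the dReps know about the voters to find them?
\end{itemize}

\begin{thebibliography}{8}

\bibitem[Amanatidis et~al.(2023)]{AFLMP}
Amanatidis G, Filos-Ratsikas A, Lazos P, Markakis E, Papasotiropoulos G (2023) On the potential and limitations of proxy voting: Delegation with incomplete votes. arXiv:2309.05642

\bibitem[Anshelevich et~al.(2021)]{AFVX}
Anshelevich E, Fitzsimmons Z, Vaish R, Xia L (2021) Representative proxy voting. In: Proceedings of the 35th AAAI Conference on Artificial Intelligence (AAAI). arXiv:2012.06747

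\bibitem[Cohensius et~al.(2017)]{CMMMO}
Cohensius G, Mannor S, Meir R, Meirom E, Orda A (2017) Proxy voting for better outcomes. In: Proceedings of the 16th Conference on Autonomous Agents and MultiAgent Systems (AAMAS), pp 858--866

\bibitem[Dargaj et~al.(2026)]{DFG}
Dargaj J, Filos-Ratsikas A, Goldberg PW (2026) Binary $k$-center under a hard threshold with applications to delegated voting. arXiv:2609.35386

\bibitem[Fox and Sudakov(2011)]{FS}
Fox J, Sudakov B (2011) Dependent random choice. Random Structures \& Algorithms 38:68--99

\bibitem[Harris(1960)]{Harris}
Harris TE (1960) A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society 56:13--20

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding W (1963) Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association 58:13--30

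\bibitem[Kleitman and Spencer(1973)]{KS}
Kleitman DJ, Spencer J (1973) Families of $k$-independent sets. Discrete Mathematics 6:255--262

\end{thebibliography}

\end{document}
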